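# When Does the Deep Signature Loss Identify Bid and Ask Prices? A Sharp Threshold in the Uncertain Heston Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deep signature FBSDE algorithm has been used to compute bid and ask prices in the Heston model under parameter uncertainty. We find an explicit critical confidence level and an explicit critical horizon for this problem. Below both, the terminal loss controls the pricing error. Above either, every interval containing the true bid–ask interval is reached with vanishing loss. Above the critical level, widening the interval on a grid of $N$ segments costs at most $Ce^{-c\sqrt N}$, and the exponent $\sqrt N$ is optimal. In that regime, for an explicit claim with finite price, the global minimizer of the loss reports an ask price $e^{\Theta(\sqrt N)}$. The published benchmark, at 95% confidence, lies just above the critical level. A linear penalty restores convergence in every regime.

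## 1 Introduction

**Motivation.** The deep BSDE method [9] runs a backward equation forward in time. It trains the initial value and the integrand so that the terminal value matches the payoff in mean square. Feng, Luo and Zhang [11] run it on a coarse grid and feed the signature of each segment to a recurrent network. One of their experiments computes the bid and ask prices of Cohen and Tegnér [8] in a Heston model with uncertain drift parameters. Their interval is wider than the one found by regression, and they read the extra width as an improvement.

That reading requires a small loss to rule out a spread that is too wide. The analysis in [11] assumes bounded derivatives, whereas the Lipschitz constant of this driver is of order $V^{-1/2}+V^{1/2}$, with $V$ the variance. We therefore ask: *can the algorithm widen the spread at no cost in loss?*

**Our work.** The answer depends on two explicit numbers, $F_*$ and $T_*$. The first describes small variance and increases with the confidence level. The second describes large variance.

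1. If $F_*<0$ and $T<T_*$, the loss controls the pricing error, with no restriction on the network.
2. If $F_*>0$ or $T\ge T_*$, the ask prices with vanishing loss form exactly the half-line starting at the true ask.
3. If $F_*>0$, raising the ask costs at most $Ce^{-c\sqrt N}$, far less than the discretization error of a call. For some claims the global minimizers diverge.

These statements concern the Euler recursion of [11], with the driver frozen on each segment. We take the forward process to be simulated exactly and the loss to be the exact expectation.

**Related works.** Bounds on the error in terms of the loss are due to Bender and Steiner [6], Han and Long [14], and Reisinger, Stockinger and Zhang [20]. Jiang and Li [17] allow non-Lipschitz diffusion coefficients, and [19, 5] allow stronger coupling. A backward signature scheme is analysed in [4]. To our knowledge, none of these results covers the present driver.

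The closest negative result is by Andersson, Andersson and Oosterlee [2]. They observe numerically that, for strongly coupled control problems, the loss can favour initial values that are too large. Our equation is decoupled, and we prove both convergence and failure, with matching conditions.

Several ideas are borrowed. The role of square-integrable pricing densities comes from mean–variance hedging [21], and strategies that destroy wealth go back to [15]. The number $T_*$ is a moment explosion time as in [1]; see [18] for similar explosions in portfolio choice. The sign of $F_*$ is a controlled version of the Hardy threshold for inverse-square potentials [3]. These are continuous-time phenomena, and most of our effort concerns the grid. There the frozen driver is far from the true one when $V$ is small, and Gaussian increments can overshoot zero.

## 2 Algorithms

### 2.1 The model and its prices

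Let $W=(W^1,W^2)$ be a standard Brownian motion with augmented filtration $(\mathcal F_t)$. Fix $S_0,V_0,\kappa,\beta,\sigma>0$, $r\in\mathbb R$ and $|\rho|<1$, and put $\bar\rho=\sqrt{1-\rho^2}$. The reference model is
$$dS=rS\,dt+\sqrt V S\,(\rho\,dW^1+\bar\rho\,dW^2),\qquad dV=(\beta-\kappa V)\,dt+\sigma\sqrt V\,dW^1 .$$
The deviation $a=(a_r,a_\kappa,a_\beta)$ of $(r,\kappa,\beta)$ lies in the ellipsoid
$$U=\{a:\ a^\top\Sigma^{-1}a\le\chi\},$$
where $\Sigma$ is positive definite and $\chi>0$. Write $\bar a_r,\bar a_\kappa,\bar a_\beta$ for the maxima of the coordinates on $U$. We assume throughout that every model satisfies the strict Feller condition.

**Assumption 1.** $2(\beta-\bar a_\beta)>\sigma^2$.

Put $R=2\sqrt V/\sigma$ and $\nu=2\beta/\sigma^2-1>0$. Then
$$dR=\Big(\frac{2\nu+1}{2R}-\frac\kappa2R\Big)dt+dW^1 .$$
The Girsanov kernel producing the deviation $a$ is $\theta(a,R)=\alpha(a)/R+\lambda(a)R$, where
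$$\alpha(a)=\frac2{\sigma^2}\Big(a_\beta,\frac{\sigma a_r-\rho a_\beta}{\bar\rho}\Big),\qquad \lambda(a)=-\frac{a_\kappa}2\Big(1,-\frac\rho{\bar\rho}\Big).$$
For a progressive $U$-valued process $a$, let $Q^a$ have density $\mathcal E(\int\theta(a_t,R_t)\cdot dW_t)_T$. This is a probability measure by Lemma 4.1. Define the ask price of a claim $g$ by
$$\Pi(g)=\sup_a\mathbb E[D^ag],\qquad D^a=e^{-\int_0^T(r+a_{r,t})dt}\,\frac{dQ^a}{d\mathbb P}.$$
We call $g\in L^2(\mathcal F_T)$ *admissible* if $\sup_a\mathbb E^{Q^a}|g|^s<\infty$ for some $s>1$. Claims may be path dependent. The bid is $-\Pi(-g)$, so each statement about asks has a mirror image for bids.

The driver, denoted $H^+$ in [8, 11], is
$$H(R,y,z)=\max_{a\in U}\{z\cdot\theta(a,R)-(r+a_r)y\}.$$

### 2.2 Main algorithms

Let $\Delta=T/N$, $u_i=i\Delta$ and $\Delta W_i=W_{u_{i+1}}-W_{u_i}$. For grid indices we write $R_i=R_{u_i}$ and $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_{u_i}]$. A *run* is a solution of
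$$Y_{i+1}=Y_i-H(R_i,Y_i,Z_i)\Delta+Z_i\cdot\Delta W_i,\tag{2.1}$$
where $Z_i$ is $\mathcal F_{u_i}$-measurable and $(R_i+R_i^{-1})|Z_i|\in L^2$. The best loss at the price $y$ is
$$\ell_N(y)=\ell_N(y;g)=\inf\{\mathbb E|Y_N-g|^2:\ Y\text{ is a run with }Y_0=y\}.$$

In [11], $Y_0$ and $Z_0$ are free parameters. Each later $Z_i$ is the bounded output of a recurrent network that reads the depth-$m$ signatures, or log-signatures, of the earlier segments. We use the time-augmented path $(t,S_t,V_t)$. We require the usual universality [13]: bounded measurable functions of the input sequences are limits in probability of uniformly bounded network outputs.

**Lemma 2.1.** *The infimum of the loss over all depths $m$ and all such networks, with $Y_0=y$, equals $\ell_N(y)$.*

The first critical quantity is
$$F_*=\min_{q\in\mathbb R}F(q),\qquad F(q)=\max_{a\in U}\Big\{\frac{q^2}2-\big(\nu+2\alpha_1(a)\big)q+|\alpha(a)|^2\Big\}.$$
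The expression in braces equals $|\alpha(a)-(q,0)|^2-q^2/2-\nu q$. Hence $F_*$ is continuous and strictly increasing in $\chi$, and it changes sign at a single value $\chi_*$.

The second is the explosion time $T_*\in(0,\infty]$ of the Riccati equation
$$\psi'=G(\psi),\quad\psi(0)=0,\qquad G(\psi)=\frac{\psi^2}2-(\kappa-2\bar a_\kappa)\psi+\frac{\bar a_\kappa^2}{\bar\rho^2}.\tag{2.2}$$

**Theorem 2.2.** *Let $g$ be admissible. Then $\ell_N(\Pi(g))\to0$, and $\liminf_N\ell_N(y)>0$ for every $y<\Pi(g)$. Moreover:*

*(i) If $F_*<0$ and $T<T_*$, there are $C$ and $\varepsilon_N\to0$ such that, for all large $N$ and all $y$,*
$$|y-\Pi(g)|^2\le C\ell_N(y)+\varepsilon_N .$$

*(ii) If $F_*>0$ or $T\ge T_*$, then $\ell_N(y)\to0$ for every $y\ge\Pi(g)$.*

When $F_*>0$ the failure is quantitative, for every $T>0$.

**Theorem 2.3.** *Let $F_*>0$ and $g\in L^p(\mathcal F_T)$ with $p>2$. There are $c,C>0$ such that, for large $N$,*
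$$\sqrt{\ell_N(y')}\le\sqrt{\ell_N(y)}+Ce^{-c\sqrt N}\qquad\text{whenever }-e^{c\sqrt N}\le y\le y'\le e^{c\sqrt N}.$$
*The exponent is optimal: for $g=0$ we have $\ell_N(0)=0$ and $\ell_N(1)\ge e^{-C\sqrt N}$.*

**Corollary 2.4.** *Let $F_*>0$. Suppose that $g=\pm(S_T-K)^+$ is admissible and lies in $L^p$ for some $p>2$. Then, for every $y\ge\Pi(g)$ and large $N$,*
$$\ell_N(y)\le(1+Ce^{-c\sqrt N})\,\ell_N(\Pi(g)).$$

Exact optimization does not remove the problem.

**Theorem 2.5.** *Let $F_*>0$ and $g=V_{T/2}^{-1/2}$. This claim is admissible, so $\Pi(g)<\infty$. For large even $N$, the function $\ell_N$ attains its minimum, and every minimizer satisfies*
$$e^{c\sqrt N}\le y_N\le e^{C\sqrt N}.$$

By Theorem 2.2, the true ask is always the *smallest* price with vanishing loss. This suggests the following change. For drivers independent of $y$, it is equivalent to the mean–variance objective of [2].

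> **Algorithm 1 (penalized ask).**
> 1. Choose $\varepsilon>0$. Simulate the paths and compute their segment signatures.
> 2. Evaluate (2.1) with the network outputs $Z_i$.
> 3. Minimize $\mathbb E|Y_N-g|^2+\varepsilon Y_0$ over $Y_0$ and the network.

**Proposition 2.6.** *Let $g$ be admissible, and let $y_{N,\varepsilon}$ minimize $\ell_N(y)+\varepsilon y$. For all values of $F_*$ and $T$,*
$$\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}|y_{N,\varepsilon}-\Pi(g)|=0 .$$

The proofs are in Section 4.

## 3 Numerical results

We evaluate the thresholds for the benchmark of [8, 11]. No simulation is involved. With zero volatility risk premium, the parameters are
$$\kappa=5.07,\quad\beta=0.0457\kappa,\quad\sigma=0.48,\quad\rho=-0.767,\quad\Sigma=\mathrm{diag}(2.5\cdot10^{-5},\,0.25,\,10^{-4}).$$
Thus $\nu\approx1.01128$, and $s:=\max_U\alpha_1=\sqrt\chi/11.52$. For $2s\le\nu$,
$$\frac{s^2}{\bar\rho^2}-\frac{(\nu-2s)^2}2\ \le\ F_*\ \le\ \Big(1+\frac{\sigma^2}4\Big)\frac{s^2}{\bar\rho^2}-\frac{(\nu-2s)^2}2 .$$
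For the lower bound, take $a=(0,0,-\bar a_\beta)$. For the upper bound, take $q=\nu-2s$ and maximize $|\alpha_1|$ and $|\alpha_2|$ separately, using $\bar a_r=\bar a_\beta/2$.

With $b=\kappa-2\bar a_\kappa$ and $\omega^2=2\bar a_\kappa^2/\bar\rho^2-b^2>0$, equation (2.2) gives
$$T_*=\frac{\pi+2\arctan(b/\omega)}{\omega}.$$

**Table 1.** Thresholds for the benchmark.

| Confidence | $\chi$ | $F_*$ | $T_*$ | The loss identifies the price |
|---|---|---|---|---|
| 90% | 6.251 | $\le-0.045$ | 5.58 | exactly when $T<T_*$ |
| 95% | 7.815 | $\ge0.004$ | 2.31 | for no $T>0$ |
| 99% | 11.345 | $\ge0.116$ | 1.24 | for no $T>0$ |

The same bounds give $7.45<\chi_*<7.68$, a critical confidence level between 94% and 94.7%. The level used in [8] is 95%. The paper [11] adopts that set-up without restating the level.

Assumption 1 holds in all three rows, and so does $3+\sigma^2/2+3\rho\sigma-\kappa+\bar a_\kappa<0$. By Itô's formula, this inequality makes $e^{-Ct}S_t^3e^{V_t}$ a supermartingale under every $Q^a$. The call is therefore admissible and in $L^3$, and Corollary 2.4 applies to it at 95%.

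The results are asymptotic, and the margin at 95% is small. We do not claim that they explain the particular values reported in [11] with five segments.

## 4 Convergence analysis

Throughout, $N$ is large. Positive constants $c,C$ may change from line to line and do not depend on $N$ or on the run.

### 4.1 Estimates valid in every regime

We use the transition law of the square-root process. Given $\mathcal F_t$,
$$R_{t+s}^2\ \sim\ \frac{1-e^{-\kappa s}}\kappa\,\chi'^2_{2\nu+2}\Big(\frac{\kappa R_t^2}{e^{\kappa s}-1}\Big),\tag{4.1}$$
where $\chi'^2_d(\cdot)$ is a noncentral chi-square variable. In particular, $\sup_{t\le T}\mathbb Ee^{cR_t^2}<\infty$ for small $c$, and $\sup_{t\le T}\mathbb ER_t^{-p}<\infty$ for $0<p<2\nu+2$.

The driver is positively homogeneous in $(y,z)$, so nonnegative multiples of runs are runs. A difference of two values of $H(R,\cdot,\cdot)$ lies between the differences obtained from the two maximizers. Since $U$ is convex, the difference $e=Y'-Y$ of two runs therefore satisfies
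$$e_{i+1}=\big(1+(r+a_r)\Delta\big)e_i+z_i\cdot\big(\Delta W_i-\theta(a,R_i)\Delta\big),\qquad z_i=Z_i'-Z_i,\tag{4.2}$$
for some $\mathcal F_{u_i}$-measurable $a\in U$. A single run also satisfies (4.2), by comparison with the zero run.

If the controls agree from step $j$ on, then $|e_N|\le C|e_j|$. Hence $\sqrt{\ell_N(y;g)}$ is Lipschitz in $(y,g)\in\mathbb R\times L^2$, uniformly in $N$.

Since $H\ge-ry$, the sequence $(1+r\Delta)^{-i}Y_i$ is a supermartingale. So for $j\le i$,
$$Y_i^-\le C\,\mathbb E_iY_N^-,\qquad\mathbb E|Y_i|\le C(\mathbb EY_j^++\mathbb EY_N^-).\tag{4.3}$$
Given $\mathcal F_{u_i}$, the variable $Y_{i+1}$ is Gaussian with mean at most $2|Y_i|$ and standard deviation $|Z_i|\sqrt\Delta$. A Gaussian tail estimate and (4.3) give, for $0<b\le1$,
$$\mathbb E_iY_N^-\ge e^{-C/b^2}|Y_i|\qquad\text{on }\{|Z_i|\sqrt\Delta>b|Y_i|\}.\tag{4.4}$$
Thus a control that is large relative to wealth always leaves a trace in the terminal value.

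*Proof of Lemma 2.1.* By (4.2) and dominated convergence, truncating the controls changes $Y_N$ arbitrarily little in $L^2$. Likewise, bounded convergence of controls in probability implies convergence of $Y_N$ in $L^2$.

The signature of segment $j$ contains the integrals $\int(t-u_j)^n\,d(S_t,V_t)$ for all $n$, and these determine the increments of the path on that segment. Also, $W$ is adapted to $(S,V)$. By martingale convergence, a bounded $Z_i$ is therefore the limit of its conditional expectations given the depth-$m$ inputs. Universality completes the proof. ∎

Let $\tau_n$ be the exit time of $R$ from $(1/n,n)$.

**Lemma 4.1.** *Each $Q^a$ is a probability measure. Under it, $V$ lies between the square-root processes with parameters $(\beta-\bar a_\beta,\kappa+\bar a_\kappa)$ and $(\beta+\bar a_\beta,\kappa-\bar a_\kappa)$. In particular, $\sup_aQ^a(\tau_n\le T)\to0$.*

*Proof.* We use a standard localization, as in [7]. The process $a1_{[0,\tau_n]}$ has a bounded kernel and defines a probability measure. Under this measure, the two bounds follow from the comparison theorem [16, Theorem VI.1.1]. By Assumption 1, neither bounding process reaches $0$ or $\infty$. So the mass of $\{\tau_n>T\}$ tends to one, uniformly in $a$. That mass equals $Q^a(\tau_n>T)$, which shows that $Q^a$ is a probability measure. The comparison now applies under $Q^a$ itself. ∎

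Call a claim *localized* if it is bounded and vanishes on some $\{\tau_n\le T\}$. For admissible $g$, put $g_n=g1_{\{|g|\le n,\ \tau_n>T\}}$. Lemma 4.1 and Hölder's inequality give
$$\|g-g_n\|_2+\sup_a\mathbb E[D^a|g-g_n|]\to0 .\tag{4.5}$$

**Lemma 4.2.** *Let $g$ be admissible. Then $\ell_N(\Pi(g))\to0$. For each $\delta>0$ there is $c_\delta>0$ such that, for large $N$ and all $y$,*
$$\sqrt{\ell_N(y)}\ge c_\delta\,(\Pi(g)-\delta-y).$$

*Proof.* For the first assertion, (4.5) lets us assume that $g$ is localized, with index $n$. The driver $1_{\{t<\tau_n\}}H(R_t,y,z)$ is Lipschitz, so its BSDE with terminal value $g$ has a square-integrable solution $(\mathcal Y,\mathcal Z)$. For a maximum of uniformly Lipschitz linear drivers, the solution is the supremum of the linear solutions [10]. Hence $\mathcal Y_0=\Pi(g)$. The solution vanishes after $\tau_n$, so it also solves the BSDE with driver $H$.

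Set $Z_0=0$ and
$$Z_i=1_{\{u_i<\tau_n\}}\,\Delta^{-1}\int_{u_{i-1}}^{u_i}\mathcal Z_t\,dt .$$
As step processes, these converge to $\mathcal Z$ in $L^2(dt\otimes d\mathbb P)$. The step processes $H(R_i,\mathcal Y_{u_i},Z_i)$ converge in measure to $H(R_t,\mathcal Y_t,\mathcal Z_t)$. They are bounded by $C_n(\sup|\mathcal Y|+|Z_i|)$, so they also converge in $L^2$. By the discrete Gronwall inequality, the run started at $\Pi(g)$ satisfies $Y_N\to g$ in $L^2$.

For the second assertion, (4.5) provides a process $a$, vanishing after some $\tau_n$, with $\mathbb E[D^ag]>\Pi(g)-\delta$. Define $a_i\in U$ from $a$ by the same averaging. Put $\theta_i=\theta(a_i,R_i)$ and
$$L_i=\frac{\exp(\theta_i\cdot\Delta W_i-|\theta_i|^2\Delta/2)}{1+(r+a_{i,r})\Delta},\qquad D_N=\prod_{i<N}L_i .$$
The kernels are uniformly bounded and converge in measure, so $D_N\to D^a$ in $L^2$. Every run satisfies $\mathbb E_i[L_iY_{i+1}]\le Y_i$. Therefore
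$$y\ge\mathbb E[D_NY_N]\ge\mathbb E[D_Ng]-\|D_N\|_2\|Y_N-g\|_2,$$
which proves the bound. ∎

Lemma 4.2 gives the first sentence of Theorem 2.2.

*Proof of Proposition 2.6.* For large $N$ the objective is continuous and, by Lemma 4.2, coercive. Put $d=\Pi(g)-y_{N,\varepsilon}$. Comparison with the value at $\Pi(g)$ gives
$$0\le c_\delta^2\big((d-\delta)^+\big)^2\le\ell_N(\Pi(g))+\varepsilon d .$$
Hence $\liminf_Nd\ge0$ and $\limsup_{\varepsilon\downarrow0}\limsup_Nd\le\delta$. Since $\delta$ is arbitrary, the result follows. ∎

### 4.2 Subcritical case

Assume $F_*<0$ and $T<T_*$. Choose $q$ with $F(q)<0$; taking $a=0$ shows that $q>0$. For small $\gamma>0$, the solution of $\psi'=G(\psi)+\gamma$ with $\psi(0)=\gamma$ is finite and positive on $[0,T]$. So
$$w(t,R)=R^{-q}\exp\big(\psi(T-t)R^2/4\big)$$
is bounded below by a positive constant. Let $\mathcal L$ be the generator of $R$. Collecting the coefficients of $R^{-2}$ and $R^2$ gives, for all $a\in U$,
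$$\big(\partial_t+\mathcal L+2\theta_1(a,R)\partial_R+|\theta(a,R)|^2\big)w\le\Big(C+\frac{F(q)}{R^2}-\frac\gamma4R^2\Big)w .\tag{4.6}$$

Freezing the driver preserves this inequality only when $R\gg\sqrt\Delta$. For smaller $R$, we show that small controls are harmless, and (4.4) handles the others. Put
$$x_i=R_i/\sqrt\Delta,\qquad\phi_i=1_{\{x_i\ge\eta\}}/w(u_i,R_i).$$

**Lemma 4.3.** *There are $L\ge2$ and $\eta,b\in(0,1)$ such that every step of the form (4.2) satisfies*
$$e_i^2\phi_i\le(1+C\Delta)\,\mathbb E_i[e_{i+1}^2\phi_{i+1}]\qquad\text{on }\{x_i\ge L\}\cup\{|z_i|\sqrt\Delta\le b|e_i|\}.$$

*Proof.* We condition on $\mathcal F_{u_i}$.

*Case 1: $x_i\ge L$.* Let $\vartheta=\theta(a,R_i)$ and
$$M_t=\exp\big(\vartheta\cdot(W_t-W_{u_i})-|\vartheta|^2(t-u_i)/2\big).$$
Let $Q$ have density $M_{u_{i+1}}$. Let $\mathcal G$ be the event that $|R_t-R_i|<\epsilon R_i$ throughout the segment.

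Until $R$ leaves this band, $|\vartheta-\theta(a,R_t)|\le C\epsilon(R_t^{-1}+R_t)$. Also $|\partial_Rw|/w+|\theta|\le C(R^{-1}+R)$. Fix $\epsilon\le1/2$ so small that the negative terms in (4.6) absorb the resulting error. Itô's formula for $M_t^2w(t,R_t)$, stopped on leaving the band, gives
$$\mathbb E_i\big[M_{u_{i+1}}^2w(u_{i+1},R_{i+1})1_{\mathcal G}\big]\le e^{C\Delta-c/x_i^2}\,w(u_i,R_i).\tag{4.7}$$

Inside the band, the $Q$-drift moves $R$ by at most $CR_i(x_i^{-2}+\Delta)$. This is below $\epsilon R_i/2$ when $L$ and $N$ are large. Thus $Q(\mathcal G^c)\le4e^{-\epsilon^2x_i^2/8}$.

Under $Q$, the variable $e_{i+1}$ is Gaussian with mean $(1+O(\Delta))e_i$. The $L^1$ and $L^2$ norms of a Gaussian variable are comparable, so
$$\mathbb E^Q[|e_{i+1}|1_{\mathcal G}]\ge(1-Ce^{-\epsilon^2x_i^2/16})(1-C\Delta)|e_i| .$$
On $\mathcal G$ we have $x_{i+1}\ge1>\eta$. By Cauchy–Schwarz, the square of the left side is at most $\mathbb E_i[e_{i+1}^2\phi_{i+1}]$ times the left side of (4.7). It remains to choose $L$, independently of $\eta$, so that
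$$e^{-c/(2x^2)}\le1-Ce^{-\epsilon^2x^2/16}\qquad\text{for }x\ge L.$$

*Case 2: $x_i<L$ and $|z_i|\sqrt\Delta\le b|e_i|$.* Let $\varrho(x)$ be the value at time one of a Bessel process of dimension $2\nu+2$ started at $x$. Its generator maps $x^q$ to $q(q/2+\nu)x^{q-2}>0$. So the continuous function $\mathbb E\varrho(x)^q-x^q$ is strictly positive on $[0,L]$.

By Dini's theorem, there are $\eta,\delta\in(0,1)$ and a continuous function $\varphi$ supported in $[\eta,1/\eta]$ such that
$$0\le\varphi(s)\le s^q,\qquad\mathbb E\varphi(\varrho(x))\ge x^q+3\delta\quad(0\le x\le L).$$
By (4.1), $\mathbb E_i\varphi(x_{i+1})\ge x_i^q+2\delta$ for large $N$.

There is nothing to prove if $x_i<\eta$ or $e_i=0$. Otherwise, the conditional $L^2$ norm of $e_{i+1}/e_i-1$ is at most $C(b/\eta+\Delta)$. For small $b$ this gives
$$\mathbb E_i[e_{i+1}^2\varphi(x_{i+1})]\ge e_i^2(x_i^q+\delta).$$
Finally, $\phi_i\le\Delta^{q/2}x_i^q$ and $\phi_{i+1}\ge(1-C\Delta)\Delta^{q/2}\varphi(x_{i+1})$. ∎

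*Proof of Theorem 2.2(i).* We first show that every run satisfies
$$Y_j^2\phi_j\le C\,\mathbb E_jY_N^2 .\tag{4.8}$$
Let $\varsigma$ be the first $i\ge j$ with $i=N$ or $|Z_i|\sqrt\Delta>b|Y_i|$. Since $\phi$ is bounded, Lemma 4.3 gives $Y_j^2\phi_j\le C\mathbb E_jY_\varsigma^2$. By (4.4), $Y_\varsigma^2\le C\mathbb E_\varsigma Y_N^2$. This proves (4.8).

Now take runs $Y,Y'$ started at $y$ and $\Pi(g)$, and let $e=Y'-Y$. Let $\tau$ be the first $i$ with $x_i<L$ or $i=N$. Applying Lemma 4.3 up to $\tau$, and then (4.8), gives
$$e_0^2\phi_0\le C\,\mathbb E[e_\tau^2\phi_\tau]\le C\,\mathbb Ee_N^2+C\,\mathbb E[Y_N^2+Y_N'^2;\ \tau<N].$$
Here $\phi_0=1/w(0,R_0)$ is a positive constant. Taking infima over both runs, we obtain
$$|y-\Pi(g)|^2\le C\Big(\ell_N(y)+\ell_N(\Pi(g))+\mathbb E\big[g^2;\ \min_{t\le T}R_t<L\sqrt\Delta\big]\Big).$$
The last two terms tend to zero by Lemma 4.2 and the positivity of $R$. ∎

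### 4.3 Supercritical case

Put $h=\sqrt\Delta$ and $\Lambda=\Delta^{-1/4}$. Then $\Lambda^2\Delta=\Lambda^{-2}=h$ and $1/h=\sqrt{N/T}$. We first show that positive wealth can be destroyed almost completely.

**Lemma 4.4.** *Let $F_*>0$. There is $c_1>0$ with the following property. From any bounded $\mathcal F_{u_k}$-measurable $Y_k\ge0$, with $k\le3N/4$, there is a run satisfying*
$$\mathbb E_kY_N^2\le Ce^{-c/h}Y_k^2\qquad\text{on }\{R_k\le c_1\Lambda\}.$$

*Proof. Step 1: a Lyapunov function.* Choose $\bar x>1$ and a smooth function $q$ on $[0,\infty)$ such that:

- $q(x)=-x^2$ on $[0,1]$;
- $xq'(x)\le F_*$ on $[1,\bar x]$;
- $q\ge4\nu+2$ and $xq'\le q$ on $[\bar x,\infty)$;
- $q(x)=c_0x$ for large $x$, with $c_0>0$.

To construct it, let $q$ climb slowly as a function of $\log x$ until it exceeds $4\nu+2$, and then let $xq'/q$ rise to one.

Put $f(x)=\int_0^xq(s)\,ds/s$. The functions $f'$, $f''$ and $f'/x$ are bounded and Lipschitz, and $f-c_0x$ is bounded.

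For $1<x\le\bar x$, let $a(x)$ be a measurable maximizer in $F(q(x))$. Elsewhere let $a(x)=0$. Define the bounded function
$$\zeta(x)=1_{\{x>1\}}\,\frac{\alpha(a(x))-(q(x),0)}x,$$
and set
$$\mathcal R=\frac{f''+f'^2}2+\frac{2\nu+1}{2x}f'+|\zeta|^2+2\zeta_1f'-\frac2x\,\zeta\cdot\alpha(a(x)).$$
Substitution gives
$$x^2\mathcal R=\frac{xq'}2+\frac{q^2}2+\nu q-1_{\{x>1\}}\big|\alpha(a(x))-(q,0)\big|^2 .$$
On $(0,1]$, $(1,\bar x]$ and $(\bar x,\infty)$, this is at most $-x^2/2$, $-F_*/2$ and $-q^2/4$, respectively. Hence $\mathcal R\le-c$ on $(0,\infty)$.

*Step 2: one segment.* Suppose that $Y_i\ge0$ and $x=\Lambda R_i\le1/h$. Use the control $Z_i=\Lambda Y_i\zeta(x)$. For $0\le s\le h$, put
$$\xi_s=\Lambda R_{u_i+hs},\qquad B_s=\Lambda(W_{u_i+hs}-W_{u_i}).$$
Then $B$ is a Brownian motion, and $Y_{i+1}=Y_iX$ with
$$X=1-\mu+\zeta(x)\cdot B_h,\qquad\mu=\Delta H(R_i,1,\Lambda\zeta(x)).$$
We have $\Delta\Lambda\theta(a,R_i)=h\alpha(a)/x+h^2x\lambda(a)$. Since $\zeta$ vanishes for $x\le1$ and $a(x)$ vanishes for $x>\bar x$,
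$$|\mu|\le Ch,\qquad\mu\ge h\,\zeta(x)\cdot\alpha(a(x))/x-Ch^2 .$$

The rescaled process satisfies
$$d\xi=\Big(\frac{2\nu+1}{2\xi}-\frac{\kappa h}2\xi\Big)ds+dB^1 .$$
As $hx\le1$, the drift of $(\xi-x)^2$ is at most $2\nu+2+\kappa|\xi-x|$. Thus $\mathbb E_i(\xi_s-x)^2\le Ch$. Since $q$ is bounded below, Itô's formula gives $f(\xi_h)-f(x)\le\Psi+Ch^2$, where
$$\Psi=\int_0^hf'(\xi_s)\,dB^1_s+\int_0^h\Big(\frac{f''(\xi_s)}2+\frac{2\nu+1}{2\xi_s}f'(\xi_s)\Big)ds .$$

Both integrands are bounded Lipschitz functions of $\xi_s$. In particular, $\Psi/\sqrt h$ has uniformly bounded exponential moments. Expanding to second order, and then freezing the integrands at $x$, gives
$$\begin{aligned}\mathbb E_i[X^2e^\Psi]&=1-2\mu+\mathbb E_i\big[(\zeta\cdot B_h)^2+\Psi+\tfrac12\Psi^2+2(\zeta\cdot B_h)\Psi\big]+O(h^{3/2})\\&\le1+h\mathcal R(x)+Ch^{3/2}.\end{aligned}$$
Together with a Gaussian tail bound, this yields
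$$\mathbb E_i\big[X^2e^{f(\Lambda R_{i+1})}\big]\le(1-ch)e^{f(\Lambda R_i)},\qquad\mathbb E_i(X^-)^2\le Ce^{-c/h}.\tag{4.9}$$

*Step 3: iteration.* Use this control until the first index $\varsigma$ at which $Y_i<0$, $\Lambda R_i>1/h$, or $i=N$. Afterwards use zero control. Put
$$m_i=\mathbb E_k\big[Y_i^2e^{f(\Lambda R_i)};\ \varsigma\ge i\big].$$
By (4.9), $m_i\le(1-ch)^{i-k}m_k$.

The first reason for stopping contributes at most $Ce^{-c/h}\sum_im_i$ to $\mathbb E_kY_\varsigma^2$, by the second bound in (4.9). So does the second, because $f(x)\ge c_0x-C$. The third contributes at most $Cm_N$. Since $|Y_N|\le C|Y_\varsigma|$ and $(N-k)h\ge T/(4h)$,
$$\mathbb E_kY_N^2\le CNe^{-c/h}e^{c_0\Lambda R_k}Y_k^2 .$$
Choosing $c_1$ small proves the lemma. ∎

Since $H$ is nonlinear, this strategy cannot simply be added to a hedge. We first concentrate the surplus on a rare event, and abandon the hedge only there.

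**Lemma 4.5.** *Let $F_*>0$ and $g\in L^p$ with $p>2$. Fix a sufficiently small $\epsilon>0$ and put $J=e^{\epsilon/h}$. Let $Y$ be a run from a step $j\le N/2$. Let $Y_j'$ be $\mathcal F_{u_j}$-measurable, with $-J\le Y_j\le Y_j'\le J$. Then some run from $Y_j'$ satisfies*
$$\|Y_N'-g\|_2\le\|Y_N-g\|_2+CJ^{-(1/2-1/p)} .$$

*Proof.* We may assume $\|Y_N\|_2\le CJ$, since otherwise zero control works. The exponential rates $c$ below do not depend on $\epsilon$.

*Step 1: many steps have moderate variance.* Put $k=\lfloor3N/4\rfloor$ and fix a large constant $A$. Call $i\in[N/2,k)$ *good* if $A/\Lambda\le R_i\le\Lambda/A$. We claim that at least $N/40$ steps are good, except with probability $Ce^{-c/h}$.

The upper bound on $R_i$ fails somewhere with probability at most $CNe^{-c/h}$. A noncentral chi-square variable stochastically dominates the central one. So (4.1) provides $A'$ such that
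$$\mathbb P(R_{t+s}\ge A/\Lambda\mid\mathcal F_t)\ge1/2\qquad\text{for }s\ge A'h.$$
Divide $[N/2,k)$ into blocks of $2\lceil A'/h\rceil$ steps, discarding the remainder. Given the past at the start of a block, the expected fraction of its steps with $R_i\ge A/\Lambda$ is at least $1/4$. There are at least $c/h$ blocks. By the Azuma–Hoeffding inequality, the average fraction is at least $1/8$, except with probability $e^{-c/h}$. This proves the claim.

*Step 2: concentrating the surplus.* Write $e=Y'-Y$. At a good step $i$, provided $e$ has stayed in $[0,J^3]$ so far, place the *bet*
$$Z_i'=Z_i+\Lambda e_i\,(0,1).$$
At all other steps before $k$, put $Z_i'=Z_i$.

By (4.2), a bet multiplies $e$ by $1-\mu+\Lambda\Delta W_i^2$, where $|\mu|\le Ch/A+Ch^2$. Use the inequality $|1+s|^{1/2}\le1+s/2-s^2/8+C|s|^3$. For large $A$, it shows that a bet gives
$$\mathbb E_i|e_{i+1}|^{1/2}\le e^{-h/16}|e_i|^{1/2}.$$
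If $n_i$ counts the bets before step $i$, then $|e_i|^{1/2}\exp(hn_i/16-Cu_i)$ is a supermartingale. As $0\le e_j\le2J$,
$$\mathbb P\Big(\max_{j\le i\le k}e_i>J^3\Big)\le C/J,\qquad\mathbb P\big(|e_k|>1/J,\ n_k\ge N/40\big)\le CJe^{-c/h}.$$
A Gaussian tail bound also gives $\mathbb P(\min_{j\le i\le k}e_i<0)\le CNe^{-c/h}$.

If $e$ stays in $[0,J^3]$, every good step is a bet. In all cases, $|e_k|\le CJ^3(1+\Lambda\max_i|\Delta W_i|)$. Let $\mathcal B=\{|e_k|>1/J\}$. For small $\epsilon$, these estimates and Step 1 imply
$$\mathbb P(\mathcal B)\le C/J,\qquad\|e_k\|_4\le CJ^3,\qquad\|e_k^-\|_2\le C/J .\tag{4.10}$$
By (4.3) and (4.10), $\mathbb E|Y_k'|\le CJ^3$. So the event
$$\mathcal N=\{Y_k'>J^{19}\}\cup\{R_k>c_1\Lambda\}$$
has probability at most $CJ^{-16}$. Hence $\|e_k1_{\mathcal N}\|_2\le C/J$.

*Step 3: removing it.* From step $k$ on, continue in one of three ways.

- On $\mathcal B_1=\mathcal B\cap\{Y_k<Y_k'<0\}$, use $Y'=sY$ with $s=Y_k'/Y_k\in(0,1)$. Then $|Y_N'-g|\le|Y_N-g|+|g|$.
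- On $\mathcal B_2=(\mathcal B\cap\{Y_k'\ge0\})\setminus\mathcal N$, use Lemma 4.4. Then $\|Y_N'1_{\mathcal B_2}\|_2\le CJ^{19}e^{-c/h}\le C/J$.
- Elsewhere use $Z'=Z$, so that $|Y_N'-Y_N|\le C|e_k|$.

In the third case, either $|e_k|\le1/J$, or $e_k<0$, or $\mathcal N$ occurs. Combining the cases gives
$$\|Y_N'-g\|_2\le\|Y_N-g\|_2+\|g1_{\mathcal B}\|_2+C/J .$$
Hölder's inequality and (4.10) finish the proof. ∎

The matching lower bound holds in every regime.

**Lemma 4.6.** *Every run with $Y_0=y>0$ satisfies $\mathbb E|Y_N|\ge ye^{-C/h}$.*

*Proof.* By homogeneity, take $y=1$. Let $\varsigma$ be the first $i$ with $i=N$ or $|Z_i|>\Lambda|Y_i|$. Put $\omega_i=\Lambda\Delta W_i$. For $i<\varsigma$, (4.2) gives
$$Y_{i+1}=Y_i(1-\mu_i+\zeta_i\cdot\omega_i),\qquad|\zeta_i|\le1,\qquad|\mu_i|\le\bar\mu_i:=C\Delta\Lambda(R_i+R_i^{-1}),$$
with $\zeta_i$ adapted. Set $\zeta_i=0$ for $i\ge\varsigma$. We have
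$$\mathbb E\sum\bar\mu_i\le C\Lambda,\qquad\mathbb E\sum\bar\mu_i^2\le Ch,\qquad\mathbb E\sum|\omega_i|^2=2T/h .$$
Gaussian tails and the Markov and Doob inequalities show that, with probability at least $1/2$,
$$\max_i(\bar\mu_i+|\omega_i|)\le\frac12,\qquad\sum_i(\bar\mu_i+|\omega_i|^2)\le\frac Ch,\qquad\max_n\Big|\sum_{i<n}\zeta_i\cdot\omega_i\Big|\le\frac1h .$$
On this event, $\log(1+s)\ge s-s^2$ for $|s|\le1/2$ gives $Y_\varsigma\ge e^{-C/h}$. Finally, (4.4) with $b=\sqrt h$ gives $\mathbb E|Y_N|\ge e^{-C/h}\mathbb E|Y_\varsigma|$. ∎

*Proof of Theorem 2.3.* Apply Lemma 4.5 with $j=0$ and take the infimum over $Y$. Optimality follows from Lemma 4.6. ∎

*Proof of Corollary 2.4.* By Theorem 2.3, it suffices to show that $\inf_y\sqrt{\ell_N(y)}\ge c\Delta$. Let $\Xi=(\Delta W^2_{N-1})^2-\Delta$. Every run has $\mathbb E[Y_N\Xi]=0$, because $Y_N$ is conditionally affine in $\Delta W_{N-1}$.

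Given $\mathcal F_{u_{N-1}}$ and the whole path of $W^1$, the pair $(\log S_T,\Delta W^2_{N-1})$ is Gaussian with covariance $\bar\rho\int_{T-\Delta}^T\sqrt{V_t}\,dt$. The function $\varphi(x)=(e^x-K)^+$ satisfies $\varphi''\ge\varphi$ in the sense of distributions. Two Gaussian integrations by parts and Fatou's lemma give
$$|\mathbb E[g\Xi]|\ge\bar\rho^2\,\mathbb E\Big[(S_T-K)^+\Big(\int_{T-\Delta}^T\sqrt{V_t}\,dt\Big)^2\Big]\ge c\Delta^2 .$$
Since $\|\Xi\|_2=\sqrt2\,\Delta$, we get $\|Y_N-g\|_2\ge c\Delta$. ∎

*Proof of Theorem 2.5.* By Lemma 4.1 and Assumption 1, $\sup_a\mathbb E^{Q^a}g^2<\infty$. Also $g\in L^p$ for $2<p<2\nu+2$. The function $\ell_N$ is continuous, and it is coercive by (4.3) and Lemma 4.6. So it attains its minimum. Put $j=N/2$.

*A large price gives a very small loss.* With zero control, nonnegative wealth is multiplied by $\gamma=1+(r-\bar a_r)\Delta$ at each step. Start from $J\gamma^{-j}$ and use zero control to reach $Y_j'=J$. Compare this with the zero-control run from $Y_j=\min(J,g\gamma^{-j})$. That run ends at $\min(J\gamma^j,g)$, which is within $CJ^{1-p/2}$ of $g$ in $L^2$. Lemma 4.5 gives
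$$\min_y\ell_N(y)\le Ce^{-c\sqrt N}.\tag{4.11}$$

*A moderate price does not.* Take a run from $y$ with loss at most one. By (4.3), $\mathbb E|Y_j|\le C(1+y^+)$. By (4.1), $\mathbb P(R_{j-1}^2\le\Delta)\ge c\Delta^{\nu+1}$. Put $M=C'(1+y^+)\Delta^{-\nu-1}$ with $C'$ large. By Markov's inequality, the event
$$\{R_{j-1}^2\le\Delta,\ \mathbb E_{j-1}|Y_j|\le M\}$$
still has probability at least $c\Delta^{\nu+1}$.

On this event, condition on $\mathcal F_{u_{j-1}}$. By (4.1), $g\ge M^2$ with probability at least $cM^{-4\nu-4}$. The variable $Y_j$ is Gaussian, with mean and standard deviation bounded by $CM$. So $(1+r\Delta)^jY_j\ge M^2/2$ with probability at most $e^{-cM^2}$.

Since $g$ is $\mathcal F_{u_j}$-measurable and $\mathbb E_jY_N\le(1+r\Delta)^jY_j$,
$$\mathbb E|Y_N-g|^2\ge\mathbb E|g-\mathbb E_jY_N|^2\ge c\,\Delta^{\nu+1}M^{-4\nu-4}.$$
Comparison with (4.11) forces $y_N\ge e^{c\sqrt N}$. Finally, Lemma 4.6 gives $y_Ne^{-C\sqrt N}\le1+\|g\|_2$. ∎

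### 4.4 Long time horizon

*Proof of Theorem 2.2(ii).* By Lemma 4.2 and (4.5), it suffices to treat localized $g$ and $y>\Pi(g)$. If $F_*>0$, apply Theorem 2.3 and Lemma 4.2.

It remains to consider $F_*\le0$ and $T\ge T_*$. Choose $q$ with $F(q)\le0$. Taking $a=0$ shows that $q\ge0$, and $q\neq0$ because $F(0)>0$. It follows that $\nu+2\alpha_1(a)\ge q/2>0$ for every $a\in U$. This is the strict Feller condition for the doubled deviation $2a$. By the argument of Lemma 4.1, $Q^{2a}$ is a probability measure for each constant $a\in U$.

Choose $a$ with $a_\kappa=-\bar a_\kappa$. Squaring the stochastic exponential and using $|\theta|^2\ge|\lambda|^2R^2-C$ gives
$$\mathbb E(D^a)^2\ge c\,\mathbb E^{Q^{2a}}\exp\Big(\frac{\bar a_\kappa^2}{\sigma^2\bar\rho^2}\int_0^TV_s\,ds\Big).$$
Under $Q^{2a}$, $V$ is a square-root process with parameters $(\beta+2a_\beta,\kappa-2\bar a_\kappa)$. Let $\psi$ solve (2.2). The affine transform formula [12] states that, for $t<T_*$,
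$$\mathbb E^{Q^{2a}}\exp\Big(\frac{\bar a_\kappa^2}{\sigma^2\bar\rho^2}\int_0^tV_s\,ds\Big)=\exp\Big(\frac{\psi(t)V_0+(\beta+2a_\beta)\int_0^t\psi}{\sigma^2}\Big).$$
Letting $t\uparrow T_*$ shows that $D^a\notin L^2$.

Fix $\epsilon>0$ and put
$$d_n=D^a1_{\{D^a\le n,\ \tau_n>T\}},\qquad v_n=\epsilon\,d_n/\|d_n\|_2 .$$
Then $\mathbb E[D^av_n]=\epsilon\|d_n\|_2\to\infty$, so $\Pi(g+v_n)>y$ for some $n$. The map $s\mapsto\Pi(g+sv_n)$ is Lipschitz, and hence equals $y$ at some $s\in(0,1)$. Applying Lemma 4.2 to the localized claim $g+sv_n$ gives
$$\limsup_N\sqrt{\ell_N(y;g)}\le\|sv_n\|_2\le\epsilon .$$
Since $\epsilon$ is arbitrary, the theorem follows. ∎

## 5 Conclusion

In the uncertain Heston model, a vanishing terminal loss always rules out a spread that is too narrow. It rules out a spread that is too wide when $\chi<\chi_*$ and $T<T_*$, and fails to do so when $\chi>\chi_*$ or $T\ge T_*$. Extra width is therefore not in itself evidence of accuracy. Penalizing the ask selects the correct price in every case.

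Two questions are not settled here. One is the boundary case $\chi=\chi_*$ with $T<T_*$. The other is whether the exact minimizers for a call converge when $\chi>\chi_*$. Corollary 2.4 shows that the loss can prefer the true call price to a higher one only by a relative margin of $Ce^{-c\sqrt N}$.
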